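# Minimax Long-term Causal Inference under Higher-Order Sequential Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A short experiment reveals the confounding bias of an observational study at early time steps, but long-term causal inference requires this bias at a later one. Chen et al. [1] identify long-term effects when the bias is geometric in time, and they bound the error of a plug-in estimator. We allow the bias to follow an unknown, covariate-dependent linear recurrence of any order $k$. The heterogeneous long-term effect is then identified throughout the model if and only if there are $T\ge 2k$ short-term outcomes. Our main theorem gives the minimax estimation error jointly in both sample sizes, the duration $T$, the horizon $\mu$, the growth rate of the bias and the temporal dependence of the outcomes. The bounds match up to constants if the characteristic roots are real or the temporal dependence is unrestricted. Otherwise they match up to a logarithm, which cannot be removed from the upper bound in general. For roots in the unit disc, extrapolation multiplies the error by $(1+\mu/T)^{2k-1}$, up to an explicit saturation level. Already for $k=1$, this reduces the horizon term of [1] by a factor of at least $\sqrt T$, without smoothness of the recurrence coefficient or a lower bound on the bias.

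## 1 Introduction

Experiments often end before the outcome of interest occurs. Observational records contain that outcome, but they suffer from latent confounding. Comparing the two sources measures the confounding bias while the experiment runs. The question is how far, and how accurately, this measurement can be carried forward.

Ghassami et al. [2] assume that the short-term and long-term biases coincide. This is the Conditional Additive Equi-Confounding Bias (CAECB) assumption. The Functional CAECB (FCAECB) assumption of Chen et al. [1] lets the bias be multiplied by an unknown factor $f(X)$ at every step.

FCAECB has room for one temporal mode only, and it fails even for an autoregressive outcome with one persistent confounder (Example 4.3). The error analysis in [1] also divides by the bias, requires $f$ to be smooth, and has no accompanying lower bound.

We address these points by estimating the bias trajectory itself. The coefficients of a recurrence may be unstable or unidentified, while the continuation of its trajectory remains stable. Our contributions are the following.

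- **Identification under a Weaker Assumption.** For recurrences of order $k$, we show that $2k$ short-term outcomes are necessary and sufficient, with no rank condition (Theorem 4.4). The case $k=1$ contains the identification theorem of [1].
- **A Faster Estimator.** We prove a non-asymptotic error bound that allows vanishing bias, repeated roots and growing bias (Theorem 5.7). It improves the rate of [1] under FCAECB itself (Corollary 5.9).
- **Matching Lower Bounds.** We construct causal models showing that the bound is optimal, apart from a logarithm in one regime (Theorem 5.7 and Proposition 5.8).

## 2 Related Work

**Long-term causal inference.** Identification by data combination has been obtained from latent unconfoundedness [3], from proxies [4, 5], and from additional measurements made in the experiment [6]. These approaches use conditional independence restrictions that we do not impose. Multiply robust estimators of heterogeneous effects under CAECB are developed in [7]. In difference-in-differences, polynomial trends in the bias [8] correspond to a recurrence with known coefficients. The closest work is [1]. We know of no earlier minimax result for its model.

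**Extrapolating linear recurrences.** That $2k$ terms determine a recurrent sequence of order $k$ is classical, going back to Prony; see [9]. Our stability lemma starts from Turán's first main theorem [10, 11] on a subsampled grid. Such subsampling is used for Prony systems in [12] and for extrapolating Fourier sums in [13]. Applying a Turán-type inequality to the difference between a fitted and a true exponential sum appears in [14]. The exponent $2k-1$ is familiar from super-resolution [15].

The uniform Fourier norm and the squaring of a reproducing filter are taken from Juditsky and Nemirovski [16]; see [17] for recent refinements. These two papers treat a single sequence in white Gaussian noise. The prediction guarantee of [16, Theorem 5 and Proposition 14] needs a window longer than the horizon, and its constant grows as a power of the horizon. The new result here is the joint minimax rate, for every horizon and with covariates, dependent noise and the constraints that the causal model places on the two samples.

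## 3 Preliminaries

### 3.1 Notations, Problem Definition, Basic Assumptions

We use the setting of [1]. The treatment is $A\in\{0,1\}$, the covariates are $X\in\mathbb R^d$, and $U$ is latent. The outcome at time $t$ is $S_t$, with integrable potential outcomes $S_t(a)$. Put $\mathbf S=(S_1,\dots,S_T)$ and $Y=S_{T+\mu}$, where $\mu\ge1$.

There are two independent i.i.d. samples. The experimental group $G=E$ provides $n_e$ copies of $(X,A,\mathbf S)$. The observational group $G=O$ provides $n_o$ copies of $(X,A,\mathbf S,Y)$. Write
$$\mu^g_{S_t}(a,x)=\mathbb E[S_t\mid A=a,X=x,G=g],$$
and define $\mu_Y^O$ in the same way.

**Task.** Identify and estimate $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

We fix versions of the conditional laws, and all assumptions are understood to hold at every $x$.

**Assumption 3.1 (Basic assumptions of [1]).** For each $a$:

1. If $A=a$, then $\mathbf S=\mathbf S(a)$ and $Y=Y(a)$.
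2. $P(A=a\mid X)$ and $P(G=O\mid A=a,X)$ lie in $(0,1)$.
3. $A\perp\{Y(a),\mathbf S(a)\}\mid X,U,G=O$.
4. $A\perp\{Y(a),\mathbf S(a)\}\mid X,G=E$.
5. $G\perp\{Y(a),\mathbf S(a)\}\mid X$.

For $1\le t\le T+\mu$, the *confounding bias* is
$$\omega_t(x)=\mathbb E[S_t(1)-S_t(0)\mid x,O]-\mathbb E[S_t(1)\mid x,A=1,O]+\mathbb E[S_t(0)\mid x,A=0,O].$$

### 3.2 FCAECB Assumption

Let $b_t(a,x)=\mathbb E[S_t(a)\mid x,A=0,O]-\mathbb E[S_t(a)\mid x,A=1,O]$. FCAECB requires $b_{t+1}(a,x)=f(x)b_t(a,x)$ for both arms. Under it, [1, Theorem 4.7] gives
$$\tau(x)=\mu_Y^O(1,x)-\mu_Y^O(0,x)+f^\mu(x)\,\omega_T(x).\tag{1}$$

Put $r_s=s/(2s+d)$. Suppose that $\mu^E_{S_t},\mu^O_{S_t},\mu^O_Y,f$ have smoothness $\alpha,\beta,\gamma,\eta$. The error rate stated in [1, Theorem 5.5] for samples of size $n$ is
$$O_p\Big(n^{-r_\gamma}+n^{-r_\alpha}+n^{-r_\beta}+\mu\sum_{s\in\{\eta,\alpha,\beta\}}((T-1)n)^{-r_s}\Big).\tag{2}$$
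Its derivation treats $f^\mu$ and $1/\omega_t$ as bounded.

## 4 Long-term Identification under Order-$k$ FCAECB Assumption

**Assumption 4.1 (Order-$k$ FCAECB).** There are unknown real functions $f_1,\dots,f_k$ such that
$$\omega_{t+k}(x)=\sum_{j=1}^k f_j(x)\,\omega_{t+k-j}(x),\qquad 1\le t\le T+\mu-k.$$

The *roots* of the recurrence are the zeros of $p_x(z)=z^k-\sum_jf_j(x)z^{k-j}$. We extend $\omega_t(x)$ past $T+\mu$ by the recurrence.

**Proposition 4.2.** Under Assumption 3.1, with $\pi_a(x)=P(A=a\mid x,O)$,
$$\omega_t(x)=\pi_0(x)b_t(1,x)+\pi_1(x)b_t(0,x)\qquad(t\le T+\mu),\tag{3}$$
$$\omega_t(x)=\mu^E_{S_t}(1,x)-\mu^E_{S_t}(0,x)-\mu^O_{S_t}(1,x)+\mu^O_{S_t}(0,x)\qquad(t\le T),\tag{4}$$
$$\tau(x)=\mu_Y^O(1,x)-\mu_Y^O(0,x)+\omega_{T+\mu}(x).\tag{5}$$

These decompositions underlie [1, 2], and they are proved in Appendix B. By (3), FCAECB implies Assumption 4.1 with $k=1$.

**Example 4.3.** Let $S_t(a)=v(a,X)^\top U_t(a)+\epsilon_t(a)$, where the latent state $U_t(a)\in\mathbb R^k$ obeys $U_{t+1}(a)=M(X)U_t(a)+\epsilon'_t(a)$. Suppose that the means of the disturbances given $(X,A,G=O)$ do not depend on $A$. Treatment may depend arbitrarily on the initial state. Then $b_t(a,x)=v(a,x)^\top M(x)^{t-1}\delta(a,x)$ for some vector $\delta(a,x)$. Assumption 4.1 follows from (3) and the Cayley–Hamilton theorem.

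A special case is $S_t(a)=\phi S_{t-1}(a)+a+U+\epsilon_t$ with $S_0=0$. Here $\omega_t=\omega_1(1+\phi+\dots+\phi^{t-1})$, which has order two. Since $\omega_1\omega_3-\omega_2^2=-\phi\,\omega_1^2$, FCAECB fails whenever $\phi\,\omega_1\ne0$.

**Theorem 4.4.** Consider the models that satisfy Assumptions 3.1 and 4.1.

(a) Let $T\ge2k$. The linear system
$$\omega_{t+k}(x)=\sum_{j=1}^k\tilde f_j\,\omega_{t+k-j}(x),\qquad t=1,\dots,k,$$
has a solution. Take any solution, and let $\sum_{j<k}c_jz^j$ be the remainder of $z^{\mu+k-1}$ modulo $z^k-\sum_j\tilde f_jz^{k-j}$. Then $\tau(x)$ is identified by (4) and
$$\tau(x)=\mu_Y^O(1,x)-\mu_Y^O(0,x)+\sum_{j=0}^{k-1}c_j\,\omega_{T-k+1+j}(x).\tag{6}$$

(b) Let $T<2k$. For every $\mu\ge1$, there are two models with the same observed distributions and different values of $\tau(x)$. Their roots can be taken in $(0,1)$.

The proof is in Appendix B. For $k=1$, formula (6) is (1).

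## 5 Long-term Causal Effect Estimation

From now on $T\ge2k$. We first describe the model class.

**Definition 5.1 (Hölder ball).** Let $\ell$ be the largest integer smaller than $s>0$. The ball $\mathcal H(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

**Assumption 5.2 (Smoothness and design).** For all $a$ and $t\le T$,
$$\mu^E_{S_t}(a,\cdot)\in\mathcal H(\alpha,L),\qquad \mu^O_{S_t}(a,\cdot)\in\mathcal H(\beta,L),\qquad \mu^O_Y(a,\cdot)\in\mathcal H(\gamma,L).$$
In each group, $(X,A)$ has a density on $[0,1]^d\times\{0,1\}$ with values in $[c_0,1/c_0]$, where $0<c_0\le1/4$.

**Assumption 5.3 (Growth).** The roots lie in $\mathbb K\in\{\mathbb R,\mathbb C\}$ and have modulus at most $\rho$, where $1\le\rho\le\bar\rho$. Also $|\omega_{T+\mu}|\le B$, where $B\in(0,\infty]$.

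**Assumption 5.4 (Noise).** Let $\Lambda\in[1,\infty]$. Given $(X,A,G)$, each observed outcome has variance at most $1$. If $\Lambda<\infty$, the residual $\varepsilon=\mathbf S-\mathbb E[\mathbf S\mid X,A,G]$ also satisfies
$$\mathbb E[e^{v^\top\varepsilon}\mid X,A,G]\le e^{v^\top\Sigma v/2}\qquad(v\in\mathbb R^T)$$
for some $\Sigma=\Sigma(X,A,G)\succeq0$ with $\Sigma_{tt}\le1$ and $\|\Sigma\|_{\rm op}\le\Lambda$.

The choices $B=\infty$ and $\Lambda=\infty$ impose no bound on the long-term bias and no restriction on temporal dependence. Independent standard Gaussian errors have $\Lambda=1$. For $k=1$ we may always take $\mathbb K=\mathbb R$.

Let $\mathcal P$ be the class of models satisfying Assumptions 3.1, 4.1 and 5.2–5.4. Constants $c,C,C_1>0$ depend only on $k,d,\alpha,\beta,\gamma,L,c_0,\bar\rho$. In particular, **they do not depend on $n_e,n_o,T,\mu,\rho,\Lambda,B$ or $x$**. Define
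$$W=\min\big\{T,\max\{2k,\lceil1/\log\rho\rceil\}\big\},\qquad H=1+\frac\mu W,\qquad m=\max\Big\{1,\frac W\Lambda\Big\},$$
with $W=T$ if $\rho=1$. Thus $W$ is the length of the informative window, and $m$ is the effective number of independent time steps in it. Finally, put
$$m_{\mathbb R}=m,\qquad m_{\mathbb C}=\frac m{\log(em)},\qquad B_*=\min\{B,\ \rho^\mu H^{k-1}m^{-1/2}\}.$$

### 5.1 Estimator

Let $I=\{T-W+1,\dots,T\}$. Let $\mathcal R_r$ be the set of real sequences $(g_t)_{t>T-W}$ that satisfy a recurrence of order $r$ with roots in $\mathbb K$ of modulus at most $\rho$. We measure fit on $I$ by the norm $N=N_{\mathbb K}$, where
$$N_{\mathbb R}(v)=\frac1W\max_J\Big|\sum_{t\in J}v_t\Big|,\qquad N_{\mathbb C}(v)=\frac1W\max_{\theta\in\mathbb R}\Big|\sum_{t\in I}v_te^{it\theta}\Big|.$$
Here $J$ runs over the arithmetic progressions of step two in $I$, including singletons. Both norms satisfy
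$$\frac1W\max_{t\in I}|v_t|\le N(v)\le\frac1W\sum_{t\in I}|v_t|.\tag{7}$$

Fix $x$. For weights $w$ on the units in one arm of one group, define the usual bias–variance criterion for linear estimators (see [18]):
$$\mathcal D_{s,M}(w)=\sup_{u\in\mathcal H(s,L)}\Big|\sum_iw_iu(X_i)-u(x)\Big|+\frac{\|w\|_2}{\sqrt M}.$$

- **S1.** Estimate $\mu^E_{S_t}(a,x)$, $\mu^O_{S_t}(a,x)$ and $\mu_Y^O(a,x)$ by weighted sums of outcomes. The weights minimize $\mathcal D_{\alpha,m_{\mathbb K}}$, $\mathcal D_{\beta,m_{\mathbb K}}$ and $\mathcal D_{\gamma,1}$, respectively, and are the same for all $t$. Substitute in (4) to obtain a pilot estimate $\tilde\omega$.
- **S2.** Choose $\hat g\in\arg\min_{g\in\mathcal R_k}N(g-\tilde\omega)$.
- **S3.** Truncate $\hat g_{T+\mu}$ to $[-C_1B_*,C_1B_*]$, with $C_1$ from Lemma 5.6. Add $\hat\mu_Y^O(1,x)-\hat\mu_Y^O(0,x)$ to obtain $\hat\tau(x)$.

The criteria in S1 are continuous and coercive. In S2 the coefficients range over a compact set, and (7) bounds the initial values along a minimizing sequence. Hence minimizers exist, and we select them measurably.

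### 5.2 Convergence Rate Analyses

The first lemma is deterministic, so it applies to any pilot estimate.

**Lemma 5.5 (Stable extrapolation).** If $1\le r\le2k$ and $g\in\mathcal R_r$, then
$$|g_{T+\mu}|\le C\rho^\mu H^{r-1}N(g).\tag{8}$$
Consequently, for every $\tilde\omega$ and every $g\in\mathcal R_k$, step S2 satisfies
$$|\hat g_{T+\mu}-g_{T+\mu}|\le C\rho^\mu H^{2k-1}N(\tilde\omega-g).\tag{9}$$

The second lemma comes from the causal structure. A confounder that shifts many outcomes must also make them dependent in the experiment.

**Lemma 5.6 (Size of the bias).** There is $C_1\ge1$ such that every model in $\mathcal P$ satisfies
$$\frac1W\sum_{t\in I}|\omega_t(x)|\le Cm^{-1/2},\qquad|\omega_{T+\mu}(x)|\le C_1B_*.$$

Both lemmas are proved in Appendix C. To state the main result, let $\epsilon_s(n,M)=(nM)^{-r_s}+n^{-s/d}$ and
$$\Psi(M)=n_o^{-r_\gamma}+\min\Big\{B_*,\ \rho^\mu H^{2k-1}\big[\epsilon_\alpha(n_e,M)+\epsilon_\beta(n_o,M)\big]\Big\}.$$
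Write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$.

**Theorem 5.7 (Minimax rate).** For all $n_e,n_o,\mu\ge1$, $T\ge2k$ and $x\in[0,1]^d$,
$$c\,\Psi(m)\ \le\ \inf_{\check\tau}\sup_{\mathcal P}\|\check\tau-\tau(x)\|_{L^2}\ \le\ \sup_{\mathcal P}\|\hat\tau(x)-\tau(x)\|_{L^2}\ \le\ C\,\Psi(m_{\mathbb K}),$$
where the infimum is over all estimators. The minimax error therefore has exact order $\Psi(m)$ if $\mathbb K=\mathbb R$ or $\Lambda\ge W$. In the remaining case it is determined up to a factor $\sqrt{\log(em)}$.

The lower bound also holds if both sequences $b_t(a,x)$ are required to satisfy the recurrence. For $k=1$, it thus holds under FCAECB.

The upper bound is proved in Appendix D and the lower bound in Appendix E. Since the upper bound is uniform in $x$, it also bounds the root integrated mean squared error. The next result, proved in Appendix F, shows that oscillating biases do incur the logarithm.

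**Proposition 5.8.** Let $\mathbb K=\mathbb C$, $k\ge2$, $\rho=1$, $\mu\le T$, $n_e\le n_o$ and $\alpha\le\beta$. Then the minimax error has exact order $\Psi(m_{\mathbb C})$.

We now return to the model of [1].

**Corollary 5.9.** Suppose that FCAECB and Assumptions 3.1 and 5.2 hold, and that the conditional variances are at most $1$. Let $T\ge2$, $n_e=n_o=n$ and $|f|^\mu\le K$, where $K>1$. Then, with a constant that also depends on $K$,
$$\|\hat\tau(x)-\tau(x)\|_{L^2}\le C_K\Big[n^{-r_\gamma}+\Big(1+\frac\mu T\Big)\big(n^{-r_\alpha}+n^{-r_\beta}\big)\Big].$$

*Proof.* Apply Theorem 5.7 with $k=1$, $\Lambda=B=\infty$, $\rho=K^{1/\mu}$ and $\bar\rho=K$. Then $m=1$, $\rho^\mu=K$ and $H\le1+\mu/T+\log K$. ∎

**Remark 5.10 (Comparison with (2)).** The term involving $\eta$ disappears. The factor $\mu/(T-1)^{r_s}$ becomes $\mu/T$, which is smaller by at least $T^{1-r_s}\ge\sqrt T$. For example, extrapolating to twice the length of the experiment costs only a constant. By (7) and (9), the corollary remains true with any first-stage regressions whose root mean squared errors have the orders $n^{-r_\alpha},n^{-r_\beta},n^{-r_\gamma}$ uniformly in $t$.

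**Remark 5.11 (Effective sample size).** The rate (2) counts $(T-1)n$ effective observations. In Theorem 5.7 the corresponding quantity is $nm$. By Lemma 5.6, $m$ can be of order $T$ only if the average absolute bias is $O(T^{-1/2})$. Under persistent confounding of constant size, $m$ is bounded, and a longer experiment improves the minimax order only through $H$.

## 6 Conclusion

When the confounding bias has $k$ temporal modes, exactly $2k$ short-term outcomes are needed to identify the long-term effect. Below the saturation level $B_*$, extrapolation multiplies the nonparametric error by $\rho^\mu(1+\mu/W)^{2k-1}$. Fitting the bias trajectory attains this factor, and no estimator can improve it.

## Appendix A. Limitations

As with FCAECB, the validity of the recurrence after time $T$ cannot be tested from the observed data. The estimator uses the parameters of $\mathcal P$. Step S2 is nonconvex in the $k$ coefficients, and we give neither a running-time bound nor experiments. The dependence of the constants on $k$ is not optimized.

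The lower bound concerns a class with no smoothness restriction on the $f_j$, and very smooth coefficients might allow a further gain. For complex roots and $\Lambda<W$, the logarithmic gap remains open outside the regime of Proposition 5.8.

## Appendix B. Proofs of Proposition 4.2 and Theorem 4.4

**Proof of Proposition 4.2.** Conditioning on $A$ gives
$$\mathbb E[S_t(1)\mid x,O]-\mathbb E[S_t(1)\mid x,A=1,O]=\pi_0(x)b_t(1,x),$$
$$\mathbb E[S_t(0)\mid x,A=0,O]-\mathbb E[S_t(0)\mid x,O]=\pi_1(x)b_t(0,x).$$
Their sum is (3). For $t\le T$, parts 1, 4 and 5 of Assumption 3.1 give $\mathbb E[S_t(a)\mid x,O]=\mu^E_{S_t}(a,x)$, and (4) follows. Parts 1 and 5 at time $T+\mu$ give (5). ∎

**Proof of Theorem 4.4(a).** Let $\mathsf z$ denote the forward shift, $(\mathsf zg)_t=g_{t+1}$. The true coefficients solve the system. Let $\tilde p$ be the polynomial of any solution, and put $v=\tilde p(\mathsf z)\omega$.

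We have $p_x(\mathsf z)v=\tilde p(\mathsf z)p_x(\mathsf z)\omega=0$ and $v_1=\dots=v_k=0$. Hence $v=0$. Therefore $\mathsf z^{\mu+k-1}\omega=\sum_jc_j\mathsf z^j\omega$. Evaluate this at $t=T-k+1$ and use (5). ∎

**Proof of Theorem 4.4(b).** Take distinct $\lambda_1,\dots,\lambda_k\in(0,1)$ and let $P(z)=\prod_i(1-\lambda_iz)$. Define
$$\sum_{t\ge1}u_t(\theta)z^t=\frac{z^k}{P(z)-\theta z^k}=\sum_{l\ge0}\frac{\theta^lz^{(l+1)k}}{P(z)^{l+1}}.$$
The sequence $u(\theta)$ satisfies the recurrence with polynomial $\prod_i(z-\lambda_i)-\theta$. Fix $\theta>0$ so small that its roots lie in $(0,1)$. All Taylor coefficients of $1/P$ are positive. Thus $u_t(\theta)=u_t(0)$ for $t<2k$, and $u_t(\theta)>u_t(0)$ for $t\ge2k$.

For $j=0,1$, put $\omega^j_t=u_{t+2k-1-T}(j\theta)$. Let $X$, a fair group indicator $G$ and a fair sign $U$ be independent. Set $S_t(0)=0$ and $S_t(1)=(1+U)\omega_t^j$. In group $E$, let $A$ be an independent fair coin. In group $O$, let $A=\mathbf 1\{U=-1\}$.

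Assumption 3.1 holds, and the bias is $\omega^j$. All outcomes observed in group $O$ vanish. The experimental law depends only on $\omega_1^j,\dots,\omega_T^j$, which do not depend on $j$. However, $\tau=\omega^j_{T+\mu}$ does depend on $j$. ∎

## Appendix C. Proofs of Lemmas 5.5 and 5.6

**Proof of Lemma 5.5.** Relabel $I$ as $\{1,\dots,W\}$, so that the target time is $W+\mu$. The definition of $W$ gives $W\ge2k\ge r$ and $\rho^W\le e\bar\rho^{2k}$. Let $\lambda_1,\dots,\lambda_r$ be the roots for $g$. Since $z-\lambda$ divides $z^q-\lambda^q$,
$$\prod_{i=1}^r(\mathsf z^q-\lambda_i^q)\,g=0\qquad\text{for every }q\ge1.\tag{10}$$

*Step 1: extrapolation from a maximum.* Let $W'$ be an integer with $\max\{r,W/3\}\le W'\le W$. Put $q=\lfloor W'/r\rfloor\ge W/(6r)$. Choose $t_0\in(W-rq,\,W-(r-1)q]$ with $W+\mu=t_0+\ell q$ for an integer $\ell$. Then $r\le\ell\le6rH$ and $\ell q\le W+\mu$.

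Put $\zeta_i=\lambda_i^q$. By Newton interpolation, the remainder of $z^\ell$ modulo $\prod_i(z-\zeta_i)$ is
$$\sum_{j=0}^{r-1}h_{\ell-j}(\zeta_1,\dots,\zeta_{j+1})\prod_{i\le j}(z-\zeta_i).$$
Here $h_{\ell-j}$ is the sum of all $\binom\ell j$ monomials of degree $\ell-j$ in its arguments. This is a polynomial identity in the $\zeta_i$, so it also holds for repeated roots. The absolute values of the coefficients of the remainder sum to at most
$$\rho^{q\ell}\sum_{j<r}\binom\ell j2^j\le\rho^{q\ell}(1+2\ell)^{r-1}.$$
Substitute $\mathsf z^q$ for $z$, apply (10), and evaluate at $t_0$. This gives
$$|g_{W+\mu}|\le C\rho^\mu H^{r-1}\max_{W-W'<t\le W}|g_t|.\tag{11}$$

If $W<4r$, take $W'=W$. Then (7) and (11) prove (8). Otherwise take $W'=\lfloor W/2\rfloor$. It remains to show that $|g_t|\le CN(g)$ for $W/2<t\le W$.

*Step 2: a filter with small coefficients.* By (10), for $t>rq$,
$$g_t=\sum_{j=1}^ra_{j,q}\,g_{t-jq},\qquad|a_{j,q}|\le\binom rj\rho^{jq}.$$
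Average this over $q=1,\dots,Q$, where $Q=\lfloor W/(4r)\rfloor\ge W/(8r)$. For fixed $j$ the lags $jq$ are distinct. Hence
$$g_t=\sum_{s=1}^{rQ}\varphi_sg_{t-s}\quad(t>rQ),\qquad|\varphi_s|\le\frac{2^r\rho^W}Q\le\frac CW.\tag{12}$$

*Step 3: real roots.* For $t>r$ of fixed parity, $g_t$ agrees with a function $\sum_iP_i(t)e^{a_it}$, with distinct real $a_i$ and $\sum_i(1+\deg P_i)\le r$. By Rolle's theorem and induction, such a function vanishes identically or has at most $r-1$ real zeros.

Thus $I$ splits into $r$ singletons and at most $2r$ progressions of step two on which $g$ does not change sign. It follows that $W^{-1}\sum_I|g_t|\le3rN_{\mathbb R}(g)$. Now (12) gives the required bound.

*Step 4: complex roots.* For $W/2<t\le W$ we have $t>2rQ$, so (12) may be applied twice:
$$g_t=\sum_{s,s'}\varphi_s\varphi_{s'}g_{t-s-s'}=\frac1{2\pi}\int_0^{2\pi}\Big(\sum_s\varphi_se^{is\theta}\Big)^2\Big(\sum_{u\in I}g_ue^{iu\theta}\Big)e^{-it\theta}\,d\theta.$$
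Parseval's identity gives $|g_t|\le WN_{\mathbb C}(g)\sum_s|\varphi_s|^2\le CN_{\mathbb C}(g)$. This proves (8).

Finally, if $g\in\mathcal R_k$, then $\hat g-g\in\mathcal R_{2k}$. The minimality of $\hat g$ gives $N(\hat g-g)\le2N(\tilde\omega-g)$. So (9) follows from (8). ∎

**Proof of Lemma 5.6.** If $m=1$, the first claim follows from $|\omega_t|\le4L$. Suppose that $m=W/\Lambda>1$. By Assumption 3.1, the law of $\mathbf S(a)$ given $(x,O)$ equals that of $\mathbf S$ given $(x,A=a,E)$. For a unit vector $v$, the law of total variance therefore yields
$$\Lambda\ge\operatorname{Var}(v^\top\mathbf S(a)\mid x,O)\ge\pi_a(x)\Big(\sum_{t\le T}v_t\big[\mu^O_{S_t}(a,x)-\mu^E_{S_t}(a,x)\big]\Big)^2.$$
Since $\pi_a\ge c_0^2/2$, equation (4) gives $\sum_{t\le T}\omega_t^2\le C\Lambda$. The first claim follows by Cauchy–Schwarz. The second follows from the first, (7), (8) with $r=k$, and $|\omega_{T+\mu}|\le B$. ∎

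## Appendix D. Proof of the Upper Bound in Theorem 5.7

We need one lemma for the weights and one for the noise.

**Lemma D.1.** For a group of size $n$, either arm $a$, $s\in\{\alpha,\beta,\gamma\}$ and $M\ge1$,
$$\big\|\min_w\mathcal D_{s,M}(w)\big\|_{L^2}\le C\epsilon_s(n,M).$$

*Proof.* Put $h_0=\max\{(nM)^{-1/(2s+d)},n^{-1/d}\}$. For $h\in[h_0,1]$, take a cube $K_h\subset[0,1]^d$ of side $h$ containing $x$. Let $\mathbf p$ be an orthonormal basis of the polynomials of degree less than $s$, for the uniform probability on $K_h$, with first element $1$. By scaling, $\|\mathbf p\|\le C$ on $K_h$. Let $\chi_i=\mathbf 1\{X_i\in K_h,A_i=a\}$ and
$$\Xi=\frac1{nh^d}\sum_i\chi_i\,\mathbf p(X_i)\mathbf p(X_i)^\top.$$

The eigenvalues of $\mathbb E\Xi$ lie in $[c_0,1/c_0]$. Each entry of $\Xi$ is an average of $n$ independent variables whose size and variance are at most $Ch^{-d}$. By Bernstein's inequality, $\|\Xi-\mathbb E\Xi\|_{\rm op}\le c_0/2$ outside an event of probability at most $Ce^{-cnh^d}$.

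When this inequality holds, $\sum_i\chi_i\le Cnh^d$. The local polynomial weights
$$w_i=(nh^d)^{-1}\chi_i\,\mathbf p(x)^\top\Xi^{-1}\mathbf p(X_i)$$
reproduce polynomials of degree less than $s$. They satisfy $\|w\|_1\le C$ and $\|w\|_2^2\le C/(nh^d)$. Taylor's theorem gives
$$\mathcal D_{s,M}(w)\le C\big(h^s+(nMh^d)^{-1/2}\big)\le Ch^s.$$

We also have $\mathcal D_{s,M}(0)\le L$ and $nh_0^d\ge1$. Hence $P(\min\mathcal D_{s,M}>Ch^s)\le Ce^{-c(h/h_0)^d}$ for all $h\ge h_0$, including $h>1$. Integrating this tail proves the lemma. ∎

**Lemma D.2.** Conditionally on all $(X_i,A_i,G_i)$, fixed weights satisfy
$$\Big\|N\Big(\sum_iw_i\varepsilon_i\Big)\Big\|_{L^2}\le C\|w\|_2\,m_{\mathbb K}^{-1/2}.$$

*Proof.* Normalize $\|w\|_2=1$, relabel $I$ as $\{1,\dots,W\}$, and let $\zeta$ be $\sum_iw_i\varepsilon_i$ restricted to $I$. Each $\zeta_t$ has variance at most $1$, so (7) settles the case $m=1$.

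Let $m=W/\Lambda>1$. By independence, $\zeta$ satisfies the sub-Gaussian bound of Assumption 5.4 with the matrix $\Gamma=\sum_iw_i^2\Sigma_i$ restricted to $I$. We have $\Gamma_{tt}\le1$ and $\|\Gamma\|_{\rm op}\le\Lambda$.

*Real case.* For each $j$, divide each parity class into consecutive dyadic blocks of $2^j$ elements. There are at most $W/2^j$ complete blocks. The sum of $\zeta$ over a block is sub-Gaussian with variance proxy $\Lambda2^j$. Every progression $J$ is a disjoint union of at most two blocks of each size. The maximal inequality for sub-Gaussian variables gives
$$W\|N_{\mathbb R}(\zeta)\|_{L^2}\le C\sum_{2^j\le W}\sqrt{\Lambda2^j\log(2W/2^j)}\le C\sqrt{\Lambda W}.$$

*Complex case.* Put $Z(\theta)=W^{-1}\sum_t\zeta_te^{it\theta}$ and $\sigma^2(\theta)=W^{-2}\sum_{t,u}\Gamma_{tu}\cos((t-u)\theta)$. Then
$$\sigma^2(\theta)\le\frac1m,\qquad\int_0^{2\pi}\sigma^2\le\frac{2\pi}W,\qquad\mathbb E|Z(\theta)|^p\le\big(C\sqrt p\,\sigma(\theta)\big)^p\quad(p\ge2).$$
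Bernstein's inequality for trigonometric polynomials gives $|Z'|\le W\max|Z|$. So $|Z|\ge\frac12\max|Z|$ on an arc of length $1/W$. Therefore
$$\mathbb EN_{\mathbb C}(\zeta)^p\le2^pW\int_0^{2\pi}\mathbb E|Z|^p\le2\pi m\big(2C\sqrt{p/m}\big)^p.$$
Take $p=2\log(em)$. ∎

**Proof of the upper bound.** The vector $\tilde\omega-\omega(x)$ is a signed sum of four regression errors, each consisting of a bias and a noise term. By (7), the norm $N$ of each bias is at most the first term of the corresponding criterion $\mathcal D$. By Lemma D.2, the conditional $L^2$ size of each noise term is at most $C$ times the second term. Lemma D.1 then gives
$$\|N(\tilde\omega-\omega(x))\|_{L^2}\le C\big[\epsilon_\alpha(n_e,m_{\mathbb K})+\epsilon_\beta(n_o,m_{\mathbb K})\big].$$

Apply (9) with $g=\omega(x)$. By Lemma 5.6, truncation does not increase the error, and it leaves an error of at most $2C_1B_*$. Lemma D.1 with $M=1$ bounds the error of each $\hat\mu_Y^O(a,x)$ by $Cn_o^{-r_\gamma}$. Equation (5) completes the proof. ∎

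## Appendix E. Proof of the Lower Bound in Theorem 5.7

We use Le Cam's two-point bound. If two data laws are at total variation distance at most $1/2$ and their targets differ by $\delta$, then every estimator has $L^2$ error at least $\delta/4$ under one of them.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $[-\frac12,\frac12]^d$ with $\psi(0)=1$. Write $\psi_h(y)=\psi((y-x)/h)$.

**Step 1: exponential sums with high-order contact.** Let $P(z)=\prod_{i=1}^k(z+i/(4k))$. Choose $\theta_0>0$ so that, for $|\theta|\le\theta_0$, the polynomial $P-\theta$ has $k$ simple roots $-a_i(\theta)\in(-1/3,0)$. These roots are smooth in $\theta$. Let $F_\theta$ solve
$$P(\partial_s)F=\theta F,\qquad F^{(i)}(0)=0\ \ (0\le i\le k-2),\qquad F^{(k-1)}(0)=1.$$
Explicitly, $F_\theta(s)=\sum_ie^{-a_i(\theta)s}/P'(-a_i(\theta))$.

Differentiating the equation at most $k-2$ times at $s=0$ shows that $F_\theta^{(i)}(0)$ does not depend on $\theta$ for $i\le2k-2$. Use Taylor's theorem for $|s|\le1$ and the explicit formula for $|s|>1$. For $0\le\theta\le\theta_0$ and all real $s$, this gives
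$$|F_\theta(s)|\le C|s|^{k-1}e^{|s|/2},\qquad|\partial_\theta^lF_\theta(s)|\le C_l|s|^{2k-1}e^{|s|/2}\quad(l\ge1).\tag{13}$$

On $(0,\infty)$, $F_\theta$ is the convolution of the $k$ functions $e^{-a_i(\theta)s}$, so it is positive. Variation of constants and continuity in $\theta$ give
$$F_\theta(1)-F_0(1)=\theta\int_0^1F_0(1-s)F_\theta(s)\,ds\ge c\,\theta.\tag{14}$$

**Step 2: two bias trajectories.** Let $(n,\nu)$ be either $(n_e,\alpha)$ or $(n_o,\beta)$. Put
$$h=\tfrac18\max\{(nm)^{-1/(2\nu+d)},n^{-1/d}\},\qquad\Delta=\min\{B_*,\rho^\mu H^{2k-1}h^\nu\},\qquad\theta(y)=\theta_0\frac\Delta{B_*}\psi_h(y).$$
For a small constant $\kappa>0$ and $j=0,1$, define
$$\omega_t^j(y)=\kappa B_*\,\rho^{t-T-\mu}F_{j\theta(y)}(s_t),\qquad s_t=\frac{t-T+W}{W+\mu}.$$

For each $y$, this is a sum of $k$ geometric sequences with ratios in $(0,\rho)$. Since $s_{T+\mu}=1$, we have $|\omega^j_{T+\mu}|\le C\kappa B_*\le B$ for small $\kappa$. By (14),
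$$\omega^1_{T+\mu}(x)-\omega^0_{T+\mu}(x)\ge c\kappa\Delta.\tag{15}$$

For $t\le T$, put $v=(T-t)/W$ and $e_t=e^{-v/4}$. Then $\sum_{t\le T}e_t^2\le3W$ and $|s_t|\le(1+v)/H$. Moreover $\rho^{t-T}\le e^{1-v}$. Indeed, $v\le1$ if $W=T$, and $W\log\rho\ge1$ if $W<T$. Consequently
$$\rho^{t-T}|s_t|^ie^{|s_t|/2}\le CH^{-i}e_t\qquad(0\le i\le2k-1).$$

Let $D_t=\omega_t^1-\omega_t^0$. Combine the last bound with (13), the chain rule and $\Delta\le B_*$. For $t\le T$ and multi-indices $\mathbf i$ with $0\le|\mathbf i|\le\lceil\nu\rceil$, we get
$$|\omega_t^j(y)|\le C\kappa m^{-1/2}e_t,\qquad|\partial_y^{\mathbf i}D_t(y)|\le C\kappa h^{\nu-|\mathbf i|}e_t.\tag{16}$$

With $\ell=\lceil\nu\rceil-1$, an $\ell$-th derivative of $D_t$ changes between $y$ and $y'$ by at most
$$C\kappa h^{\nu-\ell}\min\{1,\|y-y'\|/h\}\le C\kappa\|y-y'\|^{\nu-\ell}.$$
Since $\omega^0_t$ is constant in $y$, both $\omega_t^j$ belong to $\mathcal H(\nu,L)$ for small $\kappa$.

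**Step 3: causal models.** Take independent variables $X$ uniform on $[0,1]^d$, $G$ uniform on $\{E,O\}$, $J$ uniform on $\{0,1\}$, $V$ uniform on $\{\pm1\}$, and $Z\sim\mathcal N(0,1)$. Let $U=(J,V)$. Define a noise, the same under both hypotheses, by
$$\xi_t=\frac{Z\,D_t(X)}{h^\nu\sqrt m}\quad(t\le T),\qquad\xi_t=0\quad(t>T).$$
Set $S_t(0)=0$. In group $E$, let $A$ be an independent fair coin. Under hypothesis $j$, complete the model as follows.

- *Construction E*, for $(n,\nu)=(n_e,\alpha)$. Set $S_t(1)=(1+V)\omega_t^j(X)+\xi_t$. In group $O$, let $A=\mathbf 1\{V=-1\}$.
- *Construction O*, for $(n,\nu)=(n_o,\beta)$. Set $S_t(1)=V\omega_t^J(X)+\xi_t+\mathbf 1\{t>T\}\,\omega_t^j(X)$. In group $O$, let $A=\mathbf 1\{J=j,V=-1\}$.

Both constructions satisfy Assumption 3.1 and the design condition. In both, the confounding bias is $\omega^j$ and $\tau=\omega^j_{T+\mu}$. Also $b_t(0,\cdot)=0$ and $b_t(1,\cdot)=\omega^j_t/\pi_0$, so the recurrence holds in each arm.

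The observed $Y$ is zero. The only nonzero regression functions are $\mu^E_{S_t}(1,\cdot)=\omega_t^j$ in Construction E and $\mu^O_{S_t}(1,\cdot)=-\omega_t^j$ in Construction O. Hence Assumption 5.2 holds.

Each short-term residual is one of $0$, $\xi$, $V\omega^j+\xi$ and $V\omega^J+\xi$. Since $\cosh u\le e^{u^2/2}$, each is sub-Gaussian with matrix
$$\Sigma=\omega^0(\omega^0)^\top+\omega^1(\omega^1)^\top+\frac{DD^\top}{mh^{2\nu}},$$
where vectors are restricted to $t\le T$. By (16), $\Sigma_{tt}\le C\kappa^2e_t^2/m$. Thus $\|\Sigma\|_{\rm op}\le\operatorname{tr}\Sigma\le C\kappa^2W/m\le C\kappa^2\Lambda$. For small $\kappa$, all four models belong to $\mathcal P$.

**Step 4: distance between the data laws.** In Construction E, the observational law does not depend on $j$. A treated experimental unit has
$$\mathbf S=(1+V)\omega^0(X)+\frac{D(X)}{h^\nu\sqrt m}\big(Z+j(1+V)h^\nu\sqrt m\big).$$
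In Construction O, the experimental law does not depend on $j$. In group $O$, $A$ is Bernoulli$(1/4)$ and independent of $(X,Z)$, and a treated unit has
$$\mathbf S=-\omega^0(X)+\frac{D(X)}{h^\nu\sqrt m}\big(Z-jh^\nu\sqrt m\big).$$

The vector $D(X)$ vanishes outside an event of probability at most $h^d$. In both constructions, changing $j$ thus amounts to shifting $Z$ by at most $2h^\nu\sqrt m$ on that event, and then applying a fixed map.

Unit normal laws whose means differ by $u$ have Hellinger affinity $e^{-u^2/8}$. Affinity is multiplicative over independent observations and does not decrease under a fixed map. The affinity $\mathsf a$ of the two data laws therefore satisfies
$$1-\mathsf a\le nh^d\min\{1,mh^{2\nu}\}\le\tfrac18.$$
Their total variation distance is at most $\sqrt{1-\mathsf a^2}\le1/2$. By (15) and $h^\nu\ge c\,\epsilon_\nu(n,m)$, the minimax error is at least
$$c\min\{B_*,\ \rho^\mu H^{2k-1}\epsilon_\nu(n,m)\}$$
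for both choices of $(n,\nu)$.

**Step 5: the long-term regression.** Randomize $A$ by a fair coin in both groups. Let all potential outcomes be zero except $Y(1)=j\kappa h^\gamma\psi_h(X)+Z$, where $h=\frac18n_o^{-1/(2\gamma+d)}$. The bias vanishes, and both models lie in $\mathcal P$ for small $\kappa$. The calculation of Step 4 gives $1-\mathsf a\le n_oh^{2\gamma+d}\le1/8$. The targets differ by $\kappa h^\gamma$, so the minimax error is at least $cn_o^{-r_\gamma}$.

The largest of the three lower bounds is at least $c\,\Psi(m)$. ∎

## Appendix F. Proof of Proposition 5.8

Here $W=T$, $H\le2$ and $\epsilon_\beta(n_o,M)\le\epsilon_\alpha(n_e,M)$. Theorem 5.7 gives the upper bound. It also gives the whole lower bound when $m$ is below any fixed constant, and it always gives the lower bounds $cn_o^{-r_\gamma}$ and $c\min\{B_*,n_e^{-\alpha/d}\}$. So it suffices, for large $m=T/\Lambda$, to prove a lower bound of order
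$$\delta=\kappa\min\{B,m^{-1/2},h^\alpha\},\qquad h=(n_em_{\mathbb C})^{-1/(2\alpha+d)}.$$

Let $q=\lfloor m/4\rfloor\ge m/6$. For $j=1,\dots,q$, put $u_t^j=\cos(2\pi j(t-T-\mu)/T)$. Since $q\le T/4$, these vectors are orthogonal on $\{1,\dots,T\}$ and have squared norm $T/2$. Use Construction E with
$$\omega^0=0,\qquad\omega_t^j(y)=\delta\psi_h(y)u_t^j,\qquad\xi_t=\frac1{\sqrt{4q}}\sum_{l=1}^qZ_lu_t^l\quad(t\le T),$$
where the $Z_l$ are independent standard normal variables.

Each $\omega^j$ satisfies a recurrence of order two with roots on the unit circle. Adding zero roots makes the order $k$. The covariance of $\xi$ has diagonal at most $1/4$ and norm $T/(8q)\le3\Lambda/4$. The matrix $\omega^j(\omega^j)^\top$ has diagonal at most $\kappa^2$ and norm at most $\kappa^2\Lambda$. Thus all these models lie in $\mathcal P$ for a small $\kappa\le1/8$. The target $\tau(x)$ is $0$ for $j=0$ and $\delta$ for every $j\ge1$.

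The observational law does not depend on $j$. Condition on all $(X_i,A_i,V_i)$ in the experiment. Hypothesis $j\ge1$ amounts to shifting the variable $Z_j$ of unit $i$ by $\sqrt{4q}\,(1+V_i)\delta\psi_h(X_i)$. The $q$ shift vectors are orthogonal and have a common squared length $R$, with
$$\mathbb ER\le16q\delta^2n_eh^d\le4\kappa^2\log(em).$$
By Markov's inequality, $R\le\frac12\log(em)$ with probability at least $7/8$.

On that event, the chi-squared divergence of the uniform mixture of the shifted Gaussian laws from the unshifted law is
$$\frac{e^R-1}q\le\frac{6\sqrt{em}}m\le\frac14$$
for large $m$. Hence the mixture of the data laws with $j\ge1$ is within total variation distance $1/8+1/4$ of the data law with $j=0$. Le Cam's bound, applied to this mixture, shows that the minimax error is at least $\delta/4$. ∎
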